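# Where the Error Hides: Worst-Case Limits on Certifying the HOMO–LUMO Gap of Large Molecules from the Cumulative LDOS

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that predict Kohn–Sham Hamiltonians are judged by the spectra of their predictions. Sun et al. (2026) train them on the Gaussian-smoothed cumulative local density of states (LDOS) and prove that this signal determines any non-degenerate Hamiltonian. We ask how small the loss must be before it guarantees the HOMO–LUMO gap, and we find the worst-case answer up to constants in the exponent. The setting is a large number $n$ of localized, polynomially conditioned basis functions, with fixed smoothing, bounded spectra, a gap bounded below and a constant fraction of occupied orbitals.

Within any fixed spectral-norm distance of *every* such Hamiltonian lies a non-degenerate reference on which the loss fails. Some prediction misses its gap by a constant, yet matches its cumulative LDOS to $n^{-c\log\log n}$ at every point and energy. Conversely, a loss below $n^{-C\log\log n}$, integrated over space and an energy window, excludes such an error. If a constant fraction of the levels lies near the HOMO, the threshold for a small gap error $\delta\ge n^{-1/5}$ is $\exp(-\Theta(\Lambda\log\Lambda))$, where $\Lambda=\delta^{-1/2}\log n$. Replacing the Gaussian step by an exponential one restores a polynomial guarantee for levels inside the window. The results are asymptotic, and the references we construct need not be short-ranged or self-consistent.

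## 1 Introduction

A Hamiltonian network replaces the self-consistent-field loop of density functional theory by a single prediction, which is then diagonalized. Its training loss is useful to the extent that a small loss forces accurate eigen-properties. The most closely watched of these is the gap between the highest occupied and lowest unoccupied molecular orbitals (HOMO and LUMO).

Sun et al. (2026) observe that the electron density cannot see orbital energies. They propose to match the cumulative LDOS $N(\mathbf r,E)$, which counts the electrons at $\mathbf r$ with energy below $E$. For a non-degenerate reference, they prove that $N$ responds to every error and determines the Hamiltonian. On the QH9 benchmark their loss lowers the gap error by 49–79%, and they name larger molecules as a next step.

Their uniqueness theorem concerns zero loss, which training never reaches. The natural improvement would be a stability theorem: a loss that is inverse-polynomial in the basis size should force an accurate gap. This is plausible, because the LDOS supplies a separate spectrum at every point of space, and an undetected error must cancel in all of them.

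We show that this improvement is false, and we prove the statement that replaces it. Our contributions, under the assumptions of Sections 2 and 3.1, are the following.

- **Problem.** Near every Hamiltonian of a large molecule there is a reference against which a constant gap error has superpolynomially small loss. The failure persists when all points and all energies are observed (Sections 3.1 and 3.2).
- **Solution.** We prove a certificate for the HOMO and LUMO energies that matches these examples up to constants in the exponent (Section 3.3).
- **Results and implications.** The certificate uses only the space integral of the LDOS. In the worst case, spatial resolution therefore improves the exponent by at most a constant factor. No choice of $n^{2-s}$ polynomially bounded linear measurements removes the failure, for any fixed $s>0$, but changing the shape of the step does (Section 3.4).

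## 2 Background

**Notation.** A star marks the reference and a hat the prediction. The basis $\boldsymbol\phi=(\phi_1,\dots,\phi_n)^\top$ consists of real, continuous, linearly independent functions with overlap matrix $\mathbf S$. We write all Hamiltonians in the orthonormal basis $\boldsymbol\chi=\mathbf S^{-1/2}\boldsymbol\phi$, and $\|\cdot\|$ is the spectral norm.

A Hamiltonian is thus a real symmetric matrix with levels $\varepsilon_1\le\dots\le\varepsilon_n$. It is *non-degenerate* if these are distinct. The lowest $n_o$ are occupied, and the gap is $g(\mathbf H)=\varepsilon_{n_o+1}-\varepsilon_{n_o}$. Spectra are assumed bounded uniformly in $n$, and the energy unit is chosen to place them in $[-1,1]$.

**Localized bases.** Throughout, there are centres $\mathbf R_\mu\in\mathbb R^3$ and a fixed $A\ge1$ such that:

- **(B1)** $|\phi_\mu(\mathbf r)|\le Ae^{-|\mathbf r-\mathbf R_\mu|/A}$;
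- **(B2)** every unit ball contains at most $A$ centres, counted with multiplicity;
- **(B3)** $\|\mathbf S^{-1}\|\le n^A$.

The first two conditions hold for any fixed Gaussian basis set when the atoms keep a minimum distance. The third excludes superpolynomial ill-conditioning. The geometry is otherwise arbitrary.

**The cumulative LDOS loss.** For symmetric $\mathbf Y$, put $\rho_{\mathbf Y}=\boldsymbol\chi^\top\mathbf Y\boldsymbol\chi$, so that $\int\rho_{\mathbf Y}\,d\mathbf r=\operatorname{tr}\mathbf Y$. Let $\Phi$ be the standard normal distribution function and fix $\sigma>0$. The cumulative LDOS is

$$N[\mathbf H](\mathbf r,E)=\rho_{f_E(\mathbf H)}(\mathbf r),\qquad f_E(x)=\Phi\Big(\frac{E-x}{\sigma}\Big).$$

Write $\Delta N=N[\hat{\mathbf H}]-N[\mathbf H^\star]$. For a fixed compact interval $I$ of positive length, the loss is

$$\mathcal L_{\rm cum}=\int_I\int_{\mathbb R^3}\Delta N(\mathbf r,E)^2\,d\mathbf r\,dE .$$

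This is the domain on which Sun et al. prove uniqueness. Inserting a weight between $n^{-C}$ and $n^C$, such as their core suppression, does not affect the rates below. The constants $c,C>0$ depend only on $A,\sigma,I$ and the parameters declared fixed in each statement.

## 3 Stability of the Gap under the Cumulative LDOS Loss

### 3.1 How small the loss must be

To show that the worst case is not confined to special matrices, we measure it near an arbitrary Hamiltonian $\mathbf H$, for example the true Kohn–Sham matrix.

**Definition 3.1 (Detection threshold).** Let $\ell_\eta(\mathbf H,\delta)$ be the infimum of $\mathcal L_{\rm cum}$ over non-degenerate $\mathbf H^\star,\hat{\mathbf H}$ of norm at most 1 such that

$$\|\mathbf H^\star-\mathbf H\|\le\eta,\qquad |g(\hat{\mathbf H})-g(\mathbf H^\star)|\ge\delta .$$

For such references, a loss below $\ell_\eta$ guarantees a gap error below $\delta$, and no larger tolerance does.

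**Theorem 3.2 (The threshold near every Hamiltonian).** *Fix $\theta,g_0\in(0,1]$ and $0<\eta\le g_0/4$. For all sufficiently large $n$, the following holds for every basis satisfying (B1)–(B3) and every $\mathbf H$ with $\|\mathbf H\|\le\frac12$, $g(\mathbf H)\ge g_0$ and $n_o\ge\theta n$.*

*(i) Constant errors. If $\delta\in(0,g_0)$ is also fixed, then*

$$n^{-C\log\log n}\le\ell_\eta(\mathbf H,\delta)\le n^{-c\log\log n}.$$

*(ii) Errors at a band edge. Suppose that at least $\theta n$ occupied levels of $\mathbf H$ lie within $\eta/2$ of its HOMO. Then, uniformly for $n^{-1/5}\le\delta\le g_0/2$,*

$$e^{-C\Lambda\log\Lambda}\le\ell_\eta(\mathbf H,\delta)\le e^{-c\Lambda\log\Lambda},\qquad\Lambda=\frac{\log n}{\sqrt\delta}.$$

*In both parts, the pairs that give the upper bound satisfy the same bound for $\sup_{\mathbf r\in\mathbb R^3,\,E\in\mathbb R}|\Delta N|^2$.*

By the last sentence, the examples also defeat the sampled loss used in training, whatever points and energies are sampled. At a band edge, a gap error of $n^{-1/5}$ can have loss below $\exp(-n^{1/10})$. All proofs are in Appendix A.

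### 3.2 How the error hides

Gaussian smoothing makes $f_E$ very close to a polynomial of low degree. Localization makes $\rho_{\mathbf Y}$ depend, up to a tiny error, on far fewer than $n^2$ linear measurements of $\mathbf Y$. It therefore suffices to match these measurements on the first few powers of the Hamiltonian. The next result does so exactly.

**Theorem 3.3 (Moving the HOMO unseen).** *Let $\Pi$ be a linear map from symmetric matrices to $\mathbb R^D$, let $D,J\ge1$, and let $\eta>0$. Suppose that $m$ of the levels $\varepsilon_1,\dots,\varepsilon_{n_o-1}$ of $\mathbf H$ lie in $[\lambda-\eta,\lambda]$, where $\lambda\le\varepsilon_{n_o}$. For a target $E_*\in(\varepsilon_{n_o},\varepsilon_{n_o+1})$, define $\xi>1$ by*

$$\tfrac12(\xi+\xi^{-1})=1+2(E_*-\lambda)/\eta .$$

*If $m\ge24J^{5/2}\xi^J\sqrt D$, there are $\mathbf H^\star,\hat{\mathbf H}$, with the same occupied subspace and virtual levels as $\mathbf H$, such that:*

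*(a) $\|\mathbf H^\star-\mathbf H\|\le\eta$, and the HOMO energy of $\mathbf H^\star$ is $\varepsilon_{n_o}$;*

*(b) the HOMO energy of $\hat{\mathbf H}$ is $E_*$;*

*(c) $\Pi(p(\hat{\mathbf H}))=\Pi(p(\mathbf H^\star))$ for every polynomial $p$ of degree at most $J$.*

The difficulty is that the orbitals of $\mathbf H$ are arbitrary, so a shift of one level cannot in general be cancelled by shifting others. Inside the span of the $m$ orbitals, a topological argument produces $k$ positive semidefinite matrices $\mathbf X_a$ with orthogonal ranges. For each $j\le J$, their powers $\mathbf X_a^j$ have the same image under $\Pi$. Hence

$$\Pi\Big(\big(\textstyle\sum_a\alpha_a\mathbf X_a\big)^j\Big)=\Big(\sum_a\alpha_a^j\Big)\,\Pi(\mathbf X_1^j),\qquad 1\le j\le J .$$

On this family the measurements reveal only the power sums of the $\alpha_a$, and power sums can conceal an outlier. In the terminology of Sun et al., the error lies in sectors A and C, the two that energy resolution was introduced to reveal.

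### 3.3 What the loss does certify

**Theorem 3.4 (Certificate).** *Fix $g_0\in(0,1]$ and assume (B1)–(B3). Let $n\ge3$, $\|\mathbf H^\star\|,\|\hat{\mathbf H}\|\le1$, $g(\mathbf H^\star)\ge g_0$ and $0<\delta\le g_0/8$. Put $\Lambda=\delta^{-1/2}\log n$. If $\mathcal L_{\rm cum}\le e^{-C\Lambda\log\Lambda}$, then the HOMO and LUMO energies are each predicted with error less than $\delta$.*

No non-degeneracy is needed. Solving for $\delta$, a loss $\epsilon$ certifies the gap to within

$$O\left(\Big(\frac{\log n\,\log\log(1/\epsilon)}{\log(1/\epsilon)}\Big)^2\right)$$

once this quantity is below a small constant. Theorem 3.2(ii) shows that this rate is optimal down to errors of $n^{-1/5}$.

### 3.4 Which changes to the loss help

One could add further observables, such as atom-projected densities of states or energy-resolved bond populations. These are also linear measurements of $f_E(\mathbf H)$.

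**Corollary 3.5 (Subquadratically many measurements fail).** *In the setting of Theorem 3.2(i), fix $s\in(0,1]$. Let $\Pi$ be linear, with at most $n^{2-s}$ coordinates and $|\Pi(\mathbf Y)|_\infty\le n^A\|\mathbf Y\|$. For large $n$, some pair as in Definition 3.1 satisfies*

$$\sup_{E\in\mathbb R}\big|\Pi\big(f_E(\hat{\mathbf H})-f_E(\mathbf H^\star)\big)\big|_\infty\le n^{-c\log\log n}.$$

The exponent 2 is optimal. If level $i$ is wrong by $\delta$, Weyl's inequality at $E=\varepsilon_i^\star$ gives $\|f_E(\hat{\mathbf H})-f_E(\mathbf H^\star)\|\ge\Phi(\delta/\sigma)-\frac12$. One of the $n^2$ entries is then at least $1/n$ times this number.

The other option is to change the step. For a distribution function $\Psi$, replace $f_E(x)$ by $\Psi(E-x)$, and let $G(E)=\int\Delta N\,d\mathbf r$.

**Proposition 3.6 (A kink restores stability).**

*(a) Let $\Psi(x)=\max(1-e^{-x/\sigma},0)$. If a subinterval of $I$ of length $\delta\le\sigma$ lies between $\hat\varepsilon_i$ and $\varepsilon_i^\star$ for some $i$, then*

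$$\int_IG^2\,dE\ge\frac{\delta^3}{14\sigma^2},\qquad\mathcal L_{\rm cum}\ge c\,n^{-A-2}\delta^{9/2}.$$

*(b) If $\Psi$ has a density of bounded variation, no bound of the first form holds with an exponent below 3.*

**Implications.** Sun et al. train on the sum of an element-wise loss and $w\mathcal L_{\rm cum}$. On our examples, $w\mathcal L_{\rm cum}$ is superpolynomially small for every polynomial weight $w$, so the error is detected essentially by the element-wise term alone. Denser sampling and a wider window do not change this. The exponential step does, and its space integral gives a guarantee independent of the size of the molecule.

## 4 Related Work

**Hamiltonians from local data.** The closest work is Sun et al. (2026). They note that orbital pairs far outside the window are seen weakly and that a finite sample leaves some directions unresolved. Our examples depend on neither effect. Liu et al. (2024) prove stable recovery of a few tight-binding parameters from LDOS images, with a bound that can grow exponentially in the degree of the smoothing polynomial. Harriman (1986) relates what a density determines to linear dependence among products of basis functions. Eberhard et al. (2026) bound observable errors by the full matrix error in an orthonormal basis.

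**Spectra from moments and sketches.** Logarithmic rates for Gaussian deconvolution, and lower bounds by moment matching, are well known (Carroll and Hall, 1988; Wu and Yang, 2020). Anari et al. (2018) give nearly matching bounds for estimating the largest of $n$ numbers from their first power sums. Our Chebyshev test follows their upper bound, and Lemma A.2 is an explicit variant of their lower bound. That work concerns the single measurement $\Pi=\operatorname{tr}$, and two matrices with the same power sums can have very different LDOS. Li and Woodruff (2016) prove quadratic lower bounds for estimating the operator norm from linear measurements of the matrix itself. Theorem 3.3 treats arbitrary measurements and many powers together, near a prescribed Hamiltonian.

**Indistinguishable orthogonal states.** Knill, Laflamme and Viola (2000) used Tverberg's theorem to find orthogonal states with equal expectation values; see also Weaver (2019). We need equality under a nonlinear map, so Lemma A.1 follows the equivariant method of Bárány, Shlosman and Szűcs (1981), as presented by Matoušek (2003). Its $\sqrt D$ scale is that of the rank bounds of Barvinok (1995) and Pataki (1998).

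## 5 Conclusion

The cumulative LDOS identifies a non-degenerate Hamiltonian, but at fixed Gaussian smoothing it has no polynomial worst-case guarantee for the gap. Under our assumptions the threshold for a constant error is $n^{-\Theta(\log\log n)}$ near every Hamiltonian, the same order that the total density of states already provides. An exponential step removes the obstruction for levels inside the window. Appendix B states the limits of these results.

## References

- N. Anari, S. Oveis Gharan, A. Saberi, N. Srivastava. Approximating the largest root and applications to interlacing families. *SODA*, 2018.
- I. Bárány, S. Shlosman, A. Szűcs. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc.* 23, 1981.
- A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13, 1995.
- R. Carroll, P. Hall. Optimal rates of convergence for deconvolving a density. *JASA* 83, 1988.
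- E. Eberhard, X. Kainz, V. Kotsev, A. Aldossary, S. Günnemann. Physics-aligned electronic ground-state learning improves generalization. arXiv:2610.10298, 2026.
- J. Harriman. Densities, operators, and basis sets. *Phys. Rev. A* 34, 1986.
- E. Knill, R. Laflamme, L. Viola. Theory of quantum error correction for general noise. *Phys. Rev. Lett.* 84, 2000.
- Y. Li, D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.
- D. Liu, A. Watson, M. Hott, S. Carr, M. Luskin. Learning the local density of states of a bilayer moiré material in one dimension. arXiv:2405.06688, 2024.
- J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.
- F. Sun, H. Cheng, R. Li, Y. Chen, W. Wang, J. Cong, Y. Sun. Where the error lives: spectral representations of learned Kohn–Sham Hamiltonians. arXiv:2610.37843, 2026.
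- N. Weaver. The "quantum" Turán problem for operator systems. *Pacific J. Math.* 301, 2019.
- Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

## Appendix A: Proofs and Additional Theory

We write $\mathbf Y_+$ for the positive part of a symmetric matrix and $T_d$ for the Chebyshev polynomial of degree $d$.

### A.1 Orthogonal states with equal data

We use Dold's theorem (Matoušek, 2003, Theorem 6.2.6) in the following form. For $k\ge2$, there is no continuous $\mathbb Z_k$-equivariant map from a $(q-1)$-connected $\mathbb Z_k$-space to the sphere $S^{q-1}$ with a free orthogonal $\mathbb Z_k$-action.

**Lemma A.1.** *Let $k$ be prime and $m\ge k\sqrt{2D+2}$. Let $F$ be a continuous map from positive semidefinite $m\times m$ matrices to $\mathbb R^D$. There are $\mathbf X_1,\dots,\mathbf X_k\succeq0$ of norm 1 with $\mathbf X_a\mathbf X_b=0$ for $a\ne b$ and $F(\mathbf X_1)=\dots=F(\mathbf X_k)$.*

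*Proof.* Let $\mathcal X$ be the space of nonzero tuples $(\mathbf X_1,\dots,\mathbf X_k)$ of positive semidefinite matrices with pairwise orthogonal ranges. Put $\mathbf Z=\sum_a\mathbf X_a$, so that $\|\mathbf Z\|=\max_a\|\mathbf X_a\|$. Let $\mathcal P\subset\mathcal X$ be the closed subset where $\mathbf Z$ is a multiple of the identity. With $q=(k-1)(D+1)$, we first show that $\mathcal X$ is $(q-1)$-connected.

*Step 1: the inclusion $\mathcal X\setminus\mathcal P\to\mathcal X$ is null-homotopic.* Put $\tau=\operatorname{tr}\mathbf Z/m$. Outside $\mathcal P$, the matrix $\mathbf Z$ has eigenvalues strictly on both sides of $\tau$. Hence the matrices $\mathbf Y_a=(\mathbf X_a-\tau\mathbf I)_+$ are not all zero, and $\mathbf W=(\tau\mathbf I-\mathbf Z)_+$ is nonzero. The range of $\mathbf Y_a$ lies in the spectral subspace of $\mathbf Z$ above $\tau$, so $\mathbf W\mathbf Y_a=0$. Run the following paths in turn, each for $t\in[0,1]$:

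$$\big((\mathbf X_a-t\tau\mathbf I)_+\big)_{a\le k},$$

$$\big((1-t)\mathbf Y_1+t\mathbf W,\ (1-t)\mathbf Y_2,\dots,(1-t)\mathbf Y_k\big),$$

$$\big((1-t)\mathbf W+t\mathbf I,\ 0,\dots,0\big).$$

They stay in $\mathcal X$, depend continuously on the starting tuple, and end at $(\mathbf I,0,\dots,0)$.

*Step 2: $\mathcal P$ has large codimension.* On the open set $\{\mathbf Z\succ0\}\supset\mathcal P$, the ranks $r_a$ of the $\mathbf X_a$ sum to $m$. Each rank is lower semicontinuous, so all are locally constant. The part with given ranks is a smooth bundle over the manifold of orthogonal decompositions of $\mathbb R^m$ of type $(r_a)$. Its fibre is the product of the positive definite cones of the summands, and $\mathcal P$ meets each fibre in one ray. So $\mathcal P$ is a submanifold of codimension

$$\sum_a\frac{r_a(r_a+1)}2-1\ \ge\ \frac{m^2}{2k}-1\ \ge\ k(D+1)-1\ \ge\ q .$$

Take a continuous map $S^d\to\mathcal X$ with $d<q$. The preimage of $\mathcal P$ is compact and has a neighbourhood mapped into the manifold $\{\mathbf Z\succ0\}$. Smoothing and transversality, applied inside that neighbourhood, give a homotopic map that misses $\mathcal P$. By Step 1 it is null-homotopic.

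*Step 3: the test map.* The group $\mathbb Z_k$ acts on $\mathcal X$ by cyclic shifts. Put

$$y_a=\big(F(\mathbf X_a/\|\mathbf Z\|),\ \|\mathbf X_a\|/\|\mathbf Z\|\big)\in\mathbb R^{D+1}.$$

Suppose that the $y_a$ are never all equal. Subtracting their mean and normalizing gives an equivariant map to the unit sphere of $\{\sum_ay_a=0\}$. This sphere has dimension $q-1$, and the action on it is free because $k$ is prime. That contradicts Dold's theorem. At a tuple where the $y_a$ agree, the matrices $\mathbf X_a/\|\mathbf Z\|$ are as required. ∎

### A.2 Hiding a level in the moments

**Lemma A.2.** *Let $\xi>1$, $x=\frac12(\xi+\xi^{-1})$, and let $J\ge1$ and $k\ge6J^2\xi^J$ be integers. There are $\alpha_1,\dots,\alpha_k,\beta_2,\dots,\beta_k\in[-1,1]$ such that, with $\beta_1=x$, we have $\sum_a\alpha_a^j=\sum_a\beta_a^j$ for $0\le j\le J$.*

*Proof.* We use polynomials of Bernstein–Szegő type. Put

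$$u(t)=\sum_{j=1}^J\frac{\xi^j+\xi^{-j}}{j}\,t^j,\qquad M=\lceil4J\xi^J\rceil,\qquad K=k-1 .$$

Then $K\ge JM\ge J+1$. Let $h_0$ be the Taylor polynomial of degree $J$ of $e^{u/M}$, and let $h=h_0^M$. The coefficients of $h_0$ are nonnegative and $u(1)\le M/2$, so $|h_0-1|\le e^{1/2}-1<1$ on the closed unit disc. Also $\deg h\le K$ and

$$(1-\xi t)(1-t/\xi)\,h(t)=1+O(t^{J+1}).$$

With $z=\frac12(t+t^{-1})$, the expression $B(z)=t^{-K}h(t)+t^Kh(1/t)$ is a polynomial of degree $K$ in $z$. At $t=e^{i\vartheta}$ it equals $2|h|\cos(K\vartheta-M\arg h_0)$. Since $\operatorname{Re}h_0>0$, the principal argument is continuous and vanishes at $\vartheta=0$ and $\vartheta=\pi$. The phase therefore runs from $0$ to $K\pi$, and all $K$ roots of $B$ lie in $(-1,1)$.

Let $Q(z)=2(z-x)B(z)$. Since $2(z-x)=t^{-1}(1-\xi t)(1-t/\xi)$, we have $t^kQ=1+O(t^{J+1})$ as $t\to0$. Also $2t^kT_k(z)=1+t^{2k}$. Hence $Q/(2T_k)=1+O(z^{-J-1})$ as $z\to\infty$. Taking logarithms shows that the roots $\beta_a$ of $Q$ and the roots $\alpha_a$ of $T_k$ have the same first $J$ power sums. ∎

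**Proof of Theorem 3.3.** By Bertrand's postulate, choose a prime $k$ with $6J^2\xi^J\le k\le12J^2\xi^J$. Apply Lemma A.2 and the affine map $z\mapsto\eta(z+1)/2$. This gives $\alpha_a,\beta_a$ with equal power sums up to order $J$. All lie in $[0,\eta]$, except $\beta_1=\eta+E_*-\lambda$.

Let $\mathcal V$ be the span of the $m$ given orbitals, and extend matrices on $\mathcal V$ by zero. Apply Lemma A.1 on $\mathcal V$ to $F(\mathbf X)=(\Pi(\mathbf X^j))_{1\le j\le J}$. This is allowed because $k\sqrt{2DJ+2}\le2k\sqrt{DJ}\le m$.

Let both new Hamiltonians equal $\mathbf H$ on $\mathcal V^\perp$. With $\lambda_0=\lambda-\eta$, set

$$\mathbf H^\star|_{\mathcal V}=\lambda_0\mathbf I+\sum_a\alpha_a\mathbf X_a,\qquad\hat{\mathbf H}|_{\mathcal V}=\lambda_0\mathbf I+\sum_a\beta_a\mathbf X_a .$$

On $\mathcal V$, both $\mathbf H$ and $\mathbf H^\star$ lie between $\lambda_0\mathbf I$ and $\lambda\mathbf I$. The HOMO of $\mathbf H$ lies in $\mathcal V^\perp$, so (a) follows.

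The spectrum of $\hat{\mathbf H}|_{\mathcal V}$ lies in $[\lambda_0,E_*]$ and contains $E_*$, because $\|\mathbf X_1\|=1$. Since $E_*$ is inside the gap, this gives (b), and the occupied subspace and virtual levels are unchanged.

For $1\le j\le J$, orthogonality gives

$$\Pi\big((\hat{\mathbf H}-\lambda_0\mathbf I)^j-(\mathbf H^\star-\lambda_0\mathbf I)^j\big)=\sum_a(\beta_a^j-\alpha_a^j)\,\Pi(\mathbf X_1^j)=0,$$

which proves (c). ∎

### A.3 From matched moments to a small loss

**Locality.** Put $\omega(\mathbf r)=\sum_\mu e^{-|\mathbf r-\mathbf R_\mu|/(2A)}$. Then $\int\omega\le Cn$, and $\omega\le C$ by (B2). For $R\ge1$, let $\Pi_R(\mathbf Y)$ list the entries of $\mathbf S^{-1/2}\mathbf Y\mathbf S^{-1/2}$ with $|\mathbf R_\mu-\mathbf R_\nu|\le R$. It has at most $CnR^3$ coordinates.

Every entry of that matrix is at most $n^A\|\mathbf Y\|$ in absolute value. By (B1) and the triangle inequality,

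$$|\phi_\mu\phi_\nu|\le A^2e^{-|\mathbf R_\mu-\mathbf R_\nu|/(2A)}\,e^{-|\mathbf r-\mathbf R_\mu|/(2A)}\,e^{-|\mathbf r-\mathbf R_\nu|/(2A)} .$$

Summing over $\mu,\nu$ gives

$$|\rho_{\mathbf Y}|\le A^2n^A\|\mathbf Y\|\,\omega^2,\quad\text{with an extra factor }e^{-R/(2A)}\text{ if }\Pi_R(\mathbf Y)=0. \tag{1}$$

**Smoothness.** Fourier inversion gives $|\Phi^{(J+1)}|\le\frac1{2\pi}\int|t|^Je^{-t^2/2}\,dt\le J^{J/2}$. Let $p_E$ be the Taylor polynomial of $f_E$ of degree $J$ at 0. For large $J$ and all $E\in\mathbb R$,

$$\max_{[-1,1]}|f_E-p_E|\le\frac{J^{J/2}}{\sigma^{J+1}(J+1)!}\le e^{-\frac13J\log J}. \tag{2}$$

Suppose that a pair of norm at most 1 satisfies Theorem 3.3(c) for $\Pi_R$ with $R=J\log J$. Then $p_E(\hat{\mathbf H})-p_E(\mathbf H^\star)$ has norm at most 4 and is annihilated by $\Pi_R$. Applying (1) to this matrix and to the Taylor remainder gives

$$|\Delta N(\mathbf r,E)|\le Cn^Ae^{-cJ\log J}\,\omega(\mathbf r)^2\qquad\text{for all }\mathbf r,E. \tag{3}$$

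Thus both $\mathcal L_{\rm cum}$ and $\sup|\Delta N|^2$ are at most $n^Ce^{-cJ\log J}$.

**Upper bounds in Theorem 3.2.** We apply Theorem 3.3 with width $\eta/2$, with this $\Pi_R$, and with

$$J=\Big\lfloor\frac{\log n}{20\log\xi}\Big\rfloor .$$

Since $\xi^J\le n^{1/20}$, its hypothesis holds whenever

$$m\ge CJ^4(\log J)^{3/2}\,n^{11/20}. \tag{4}$$

For (i), cover $[-\frac12,\varepsilon_{n_o}]$ by at most $2/\eta+1$ intervals of length $\eta/2$, working down from $\varepsilon_{n_o}$. One of them, with right endpoint $\lambda$, holds $m\ge cn$ of the first $n_o-1$ levels. Take $E_*=\varepsilon_{n_o}+(\delta+g_0)/2$. Then $g_0/2\le E_*-\lambda\le1$, so $\log\xi$ lies between positive constants and $J=\Theta(\log n)$. Thus (4) holds for large $n$.

For (ii), take $\lambda=\varepsilon_{n_o}$ and $E_*=\lambda+3\delta/2$, so that $m\ge\theta n-1$. Now $\log\xi=\operatorname{arccosh}(1+6\delta/\eta)=\Theta(\sqrt\delta)$. Hence $J=\Theta(\Lambda)=O(n^{1/10}\log n)$, and the right side of (4) is at most $n^{19/20+o(1)}$. Again (4) holds.

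In both cases $J\log J\ge c\log n\log\log n$, which absorbs the factor $n^C$. The spectra lie in $[-\frac58,\frac12]$, the gap error exceeds $\delta$, and $\|\mathbf H^\star-\mathbf H\|\le\eta/2$.

It remains to make the pair non-degenerate. The functions $f_E$ are uniformly Lipschitz, so by (1) the ratio $\Delta N/\omega^2$ depends continuously on the two matrices, uniformly in $\mathbf r$ and $E$. A sufficiently small perturbation therefore separates all levels while preserving the constraints of Definition 3.1, and (3) with a larger constant. ∎

**Proof of Corollary 3.5.** Repeat the construction for (i) with the given $\Pi$ and $J=\lfloor s\log n/(4\log\xi)\rfloor$. The number of levels required is at most $n^{1-s/4+o(1)}\le cn$. Theorem 3.3(c) and (2) bound every coordinate by $2n^Ae^{-\frac13J\log J}$. Perturb as above. ∎

### A.4 The certificate

For a function $p$, write $\nu(p)=\operatorname{tr}p(\hat{\mathbf H})-\operatorname{tr}p(\mathbf H^\star)$. Then $G(E)=\int\Delta N\,d\mathbf r=\nu(f_E)$.

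**Lemma A.3.** *Let $n\ge3$ and $\|\mathbf H^\star\|,\|\hat{\mathbf H}\|\le1$. For every polynomial $p$ of degree at most $J$ and every integer $L\ge8|I|/\sigma^2$,*

$$|\nu(p)|\le C\,17^J\Big(n2^{-L}+(CL)^Ln^C\mathcal L_{\rm cum}^{1/7}\Big)\max_{[-1,1]}|p| .$$

*Proof.* Hölder's inequality gives $|G|^3\le\big(\int\Delta N^2\,d\mathbf r\big)\big(\int|\Delta N|^{1/2}\,d\mathbf r\big)^2$. With (1), this yields

$$\int_I|G|^3\,dE\le Cn^{A+2}\mathcal L_{\rm cum}. \tag{5}$$

Let $\gamma=\max_I|G'|$. Since $|G'|,|G''|\le Cn$, we have $|G'|\ge\gamma/2$ on a subinterval of $I$ of length $c\gamma/n$. Hence $\int_I|G|^3\ge c\gamma^7/n^4$, and so $\gamma\le n^C\mathcal L_{\rm cum}^{1/7}$.

Let $E_0<\dots<E_L$ divide $I$ into equal parts, and put $\kappa=|I|/(L\sigma^2)\le\frac18$. Let $\varphi_\sigma$ be the centred Gaussian density of width $\sigma$, and put $v(x)=\varphi_\sigma(E_0-x)$. Then

$$\varphi_\sigma(E_l-x)=e^{(E_0^2-E_l^2)/(2\sigma^2)}\,v(x)\,e^{l\kappa x}.$$

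Applying $\nu$ to the left side gives $G'(E_l)$. So $|\nu(ve^{l\kappa x})|\le C\gamma$ for $0\le l\le L$. With $y=(e^{\kappa x}-1)/\kappa$, the binomial theorem gives

$$|\nu(vy^l)|\le C(2/\kappa)^l\gamma\qquad(0\le l\le L).$$

For every $l$ we also have $|\nu(vy^l)|\le Cn2^l$, because $|y|\le2$ on $[-1,1]$.

Normalize $\max_{[-1,1]}|p|=1$. On the complex disc $|y|\le4$, the inverse $x=\kappa^{-1}\log(1+\kappa y)$ is holomorphic and satisfies $|x|\le8$. There $|1/v|\le C$, and Bernstein's growth inequality gives $|p|\le(8+\sqrt{65})^J\le17^J$. By Cauchy's estimate, $p/v=\sum_la_ly^l$ with $|a_l|\le C17^J4^{-l}$. In $\nu(p)=\sum_la_l\,\nu(vy^l)$, use the first bound for $l\le L$ and the second for $l>L$. ∎

**Proof of Theorem 3.4.** Note that $\Lambda\ge\max(e,\log n)$. Given a constant $C_1$, take $L=\lceil C_2\Lambda\rceil$ in Lemma A.3 with $C_2$ large, and then take the constant of the theorem large. This gives

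$$|\nu(p)|\le\tfrac14\quad\text{whenever }\deg p\le C_1\Lambda\text{ and }\max_{[-1,1]}|p|\le e^{C_1\Lambda}. \tag{6}$$

We choose $C_1$, depending only on $g_0$, so that (6) covers the two tests below.

*No level enters a gap.* Suppose that one of the two matrices has no level in $(x_-,x_+)\subset[-1,1]$, where $x_+-x_-\ge g_0/2$. We claim that the other has none in $[x_-+\delta,x_+-\delta]$.

Put $Q(x)=1+\frac12(x-x_-)(x_+-x)$. On $[-1,1]$ we have $|Q|\le\frac32$, and $|Q|\le1$ outside $(x_-,x_+)$. On the smaller interval, $Q\ge1+\delta g_0/8$. For a suitable $d=O(\Lambda)$, the nonnegative polynomial $p=T_d(Q)^2$ is therefore at least $2n$ on the smaller interval. It is at most 1 at every level of the first matrix. Its degree is $4d$, and it is bounded by $9^d$ on $[-1,1]$. A level of the second matrix in the smaller interval would give $|\nu(p)|\ge n$, contradicting (6).

*No level crosses the gap.* Apply the claim to the gap of $\mathbf H^\star$, with midpoint $x_0$. Neither matrix has a level within $g_0/4$ of $x_0$. Let $p(x)$ be the probability that the average of $d'$ independent $\pm1$ variables of mean $x$ is below $x_0$. This is a polynomial of degree at most $d'$, with values in $[0,1]$ on $[-1,1]$.

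By Hoeffding's inequality, some $d'=O(\log n)$ puts $p$ within $1/(8n)$ of the indicator of $\{x<x_0\}$ at every level of both matrices. By (6), their numbers of levels below $x_0$ differ by at most $\frac12$, so both equal $n_o$. Therefore

$$\hat\varepsilon_{n_o}<\varepsilon^\star_{n_o}+\delta,\qquad\hat\varepsilon_{n_o+1}>\varepsilon^\star_{n_o+1}-\delta .$$

In particular $g(\hat{\mathbf H})\ge g_0/2$, and the claim applies to the gap of $\hat{\mathbf H}$. Since $\varepsilon^\star_{n_o}<\hat\varepsilon_{n_o+1}-\delta$, it forces $\varepsilon^\star_{n_o}<\hat\varepsilon_{n_o}+\delta$. Likewise $\varepsilon^\star_{n_o+1}>\hat\varepsilon_{n_o+1}-\delta$. ∎

**Lower bounds in Theorem 3.2.** Weyl's inequality gives $g(\mathbf H^\star)\ge g_0-2\eta\ge g_0/2$. Apply Theorem 3.4 with $g_0/2$ and $\delta/16$ in place of $g_0$ and $\delta$. For fixed $\delta$, we have $\Lambda\log\Lambda=\Theta(\log n\log\log n)$. ∎

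### A.5 Changing the step

**Proof of Proposition 3.6.** (a) The exponential step satisfies $\Psi+\sigma\Psi'=\mathbf 1_{x>0}$ almost everywhere. So $G+\sigma G'$ is the difference of the two level-counting functions. On the given interval $(x_-,x_+)$, this difference has constant sign and absolute value at least 1.

Put $\zeta(E)=(E-x_-)(x_+-E)$ and integrate over that interval. Integration by parts, Cauchy–Schwarz and $\int\zeta\zeta'=0$ give

$$\frac{\delta^3}6\le\Big|\int G\,(\zeta-\sigma\zeta')\Big|\le\Big(\int_IG^2\Big)^{1/2}\Big(\frac{\delta^5}{30}+\frac{\sigma^2\delta^3}3\Big)^{1/2}.$$

Since $\delta\le\sigma$, the first bound follows. Inequality (5) holds for every step with values in $[0,1]$. Together with $\int_I|G|^3\ge|I|^{-1/2}(\int_IG^2)^{3/2}$, it gives the second.

(b) Split a double level at an interior point $x_0$ of $I$ into $x_0\pm\delta$, keeping all other levels fixed and away from $x_0$. Then $G$ is a translate of the convolution of the measure $\Psi''$ with $\max(\delta-|x|,0)$. If $V$ is the total variation of $\Psi'$, Young's inequality gives $\int G^2\le\frac23V^2\delta^3$. Let $\delta\to0$. ∎

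## Appendix B: Limitations and Future Work

The bounds are asymptotic, and their constants are large when $\sigma$ or $\eta$ is small. They make no prediction at the sizes of QH9, and they are consistent with both the theorem and the experiments of Sun et al.

Theorem 3.2 finds a bad reference near every admissible $\mathbf H$. It does not show that $\mathbf H$ itself is bad. The perturbation may couple distant atoms, need not be self-consistent, and comes with no lower bound on its level spacings. The proof establishes existence and does not show that training reaches these predictions. Stronger certificates may hold for restricted classes, such as references and predictions that are both short-ranged.

We have not determined the constants in the exponents or the threshold for $\delta<n^{-1/5}$. The exponential step has not been tested in training.
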